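# The Price of Block Orthogonality in Compressive Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for block orthogonal matching pursuit (BOMP) improve as the sub-coherence $\nu$ of the measurement matrix decreases, and block orthogonality ($\nu=0$) has been proposed as a way to save measurements in compressive spectrum sensing. This paper asks how the number of measurements truly needed to find the occupied blocks depends on $\nu$. For long Gaussian blocks and any fixed signal-to-noise ratio $\gamma$, it determines the sharp threshold over all matrices and all detectors. With $k$ occupied blocks among $R$, block length $d$ and $L=\ln(R/k)$, the threshold is $(2k/\gamma)\sqrt{dL/J}$. Here $J$ is an explicit function of $d\nu^2$ and $\gamma$ lying between $d\nu^2$ and $d\nu^2+1$. Block orthogonality is therefore more expensive than a small positive sub-coherence by an unbounded factor. Even among block-orthogonal matrices, orthonormalized Gaussian blocks are optimal only up to 0 dB. A one-step energy detector attains the threshold. With suitably coherent blocks, BOMP itself needs only $O(k\ln R)$ measurements, however long the blocks are.

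## I. Introduction

In compressive spectrum sensing (CSS), a secondary user takes a few linear measurements of a wide spectrum and decides which bands are occupied. Each band corresponds to a block of columns of the measurement matrix. The largest correlation between two columns of one block is the sub-coherence $\nu$.

Lu, Xu, Wang and Tian [1] control the sampling rate of BOMP through a bound in which the noise level is multiplied by $\sqrt{1+(d-1)\nu}$. Their fast scheme accordingly sets $\nu=0$. Their bound, however, is a sufficient condition for one algorithm to recover the signal, whereas the user needs only the occupancy. This raises a question: *for a given sub-coherence and signal-to-noise ratio (SNR), how many measurements are necessary for sensing, and which matrix achieves that number?*

### A. Related Works

Eldar, Kuppinger and Bölcskei [2] introduced sub-coherence and studied the orthogonalization of blocks. Rosenblum, Zelnik-Manor and Eldar [3] design matrices by penalizing its mean-square version. Bajwa and Mixon [4] analyze one-step group thresholding for orthonormal blocks and at least $2kd$ measurements. The detector used here is a weighted form of that rule.

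Occupancy is known to be cheaper than reconstruction when second-order statistics are used [5]. The closest result is due to Ramesh, Murthy and Tyagi [6]. They take $m$ Gaussian measurements of each of $d$ vectors with a common support. For $(\ln k)^2\le m<k/2$, they show that $d\asymp(k/m)^2\ln(k(R-k))$ is necessary and sufficient. In the present language, one particular block-orthogonal ensemble needs order $k\sqrt{d\ln R}$ measurements. Their converse, like the one below, compares Gaussian covariances by relative entropy. They do not determine the constant, optimize the matrix, or allow $\nu>0$.

Several other ideas are borrowed. The loss caused by spreading energy over many dimensions is familiar from noncoherent fading channels [7], [8]. Compressing each block before searching for the heavy ones appears in [9]. Lemma 3 adapts the Steiner construction of equiangular frames [10], of which approximate versions appear in [11].

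### B. Contributions

1. A finite-size lower bound holds for every matrix and detector (Theorem 1). It shows that small sub-coherence forces many measurements.
2. The sharp threshold is found as a function of $\nu$ and the SNR (Theorem 2), with a scheme that attains it.
3. For $\nu=0$ the threshold changes form at 0 dB, above which orthonormalized Gaussian blocks are suboptimal (Corollaries 1 and 2).
4. BOMP itself benefits from coherent blocks (Theorem 3).

Section II gives the model and tools. Section III states the bounds, and Section IV the schemes. Section V evaluates the thresholds and Section VI concludes. Longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

The $i$-th blocks of a vector $x$ and a matrix $D$ are $x[i]$ and $D[i]$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. A *Haar* matrix is uniformly distributed among matrices of its size with orthonormal columns. For sequences, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants.

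### B. System Model

The measurements are
$$y=Dx+n,\qquad D=[D[1],\dots,D[R]]\in\mathbb R^{M\times Rd},$$
where $D$ has unit-norm columns. The occupied set $\Omega$ is a uniform $k$-subset of $\{1,\dots,R\}$, with $1\le k<R$. The blocks $x[i]$, $i\in\Omega$, are independent $\mathcal N(0,I_d/d)$ vectors, and the others vanish. The noise is independent of these and has law $\mathcal N(0,\sigma^2I_M)$.

As in [1], the SNR is $\gamma=\mathbb E\|Dx\|^2/\mathbb E\|n\|^2$. Since $\mathbb E\|Dx\|^2=k$ for every such $D$,
$$\sigma^2=\frac{k}{\gamma M}.\tag{1}$$
A detector knows $D$ and the parameters, may be randomized, and returns a $k$-set $\hat\Omega$. Its probability of detection is $P_d=\mathbb E|\hat\Omega\cap\Omega|/k$.

### C. Useful Definitions and Lemmas

**Definition 1.** The sub-coherence of $D$ is the largest absolute inner product of two distinct columns of one block. Let $P^*(M,\nu)$ be the supremum of $P_d$ over all detectors and all $M$-row matrices of sub-coherence at most $\nu$. It is zero if no such matrix exists.

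The function $P^*$ is nondecreasing in $M$, since one can append zero rows and add artificial noise.

**Definition 2.** For $\rho,\theta\in(0,1)$ put
$$v(\rho,\theta)=\frac{(\theta-\rho)^2}{\rho(1-\rho)}=\frac{\theta^2}{\rho}+\frac{(1-\theta)^2}{1-\rho}-1 .$$
For $\kappa\ge0$ define
$$J(\kappa,\gamma)=\sup_{v(\rho,\theta)\le\kappa}\left\{\kappa-v(\rho,\theta)+\frac{\theta^2}{\rho(1+\gamma\theta)^2}\right\}.\tag{2}$$

Since $J-\kappa$ is nondecreasing in $\kappa$, the function $J$ is strictly increasing. Also $\kappa+J(0,\gamma)\le J(\kappa,\gamma)\le\kappa+1$. Taking $\rho=\theta$ gives
$$J(0,\gamma)=\begin{cases}(1+\gamma)^{-2},&\gamma\le1,\\ 1/(4\gamma),&\gamma\ge1.\end{cases}\tag{3}$$

**Lemma 1.** For $a\ge1$ and $z\ge0$ let
$$g_a(z)=\sqrt{a-\frac{z^2}{(1+z)^2}},\qquad h_a=\min_{0\le\theta\le1}\left\{(1-\theta)\sqrt a+\theta\sqrt{a-(1+\gamma\theta)^{-2}}\right\}.$$

(a) There is $b_a\ge0$ such that $g_a(z)\ge h_a-b_a(z-1/\gamma)$ for all $z\ge0$.

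(b) $J(\kappa,\gamma)=\inf_{a\ge1}\{a(1+\kappa)-h_a^2\}$, and $J$ is continuous in $\kappa$.

(c) Let $\tau=1.839\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. If $\gamma\le\tau-1$, then $J(\kappa,\gamma)=\kappa+(1+\gamma)^{-2}$.

*Proof.* See Appendix A. ∎

**Lemma 2.** (a) Let $U$ be an $m\times r$ Haar matrix, $u$ a fixed unit vector, and $Z=m\|U^Tu\|^2-r$. Then $\mathbb Ee^{tZ}\le e^{rt^2/(1-2t)}$ for $0\le t<1/2$, and $\mathbb Ee^{-tZ}\le e^{rt^2}$ for $t\ge0$.

(b) Let $g$ have law $\mathcal N(0,C)$, with $\operatorname{tr}C\le s$ and $\|C\|\le s/r$. For $0<\eta\le1$,
$$\mathrm P\big(\big|\|g\|^2-\operatorname{tr}C\big|>\eta s\big)\le2e^{-\eta^2r/16}.$$

(c) For $m\ge r$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

*Proof.* Let $B=\|U^Tu\|^2$. The product of $B$ and an independent $\chi_m^2$ variable has law $\chi^2_r$. Jensen's inequality therefore gives $\mathbb Ee^{tmB}\le(1-2t)^{-r/2}$ for $t<1/2$, which implies (a). Part (b) follows from [13, Lemma 1], and (c) is [14, Theorem II.13]. ∎

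Sub-coherence constrains the largest entry of a Gram matrix, whereas its spectrum determines only the mean square of the entries. The next lemma closes this gap.

**Lemma 3.** Let $\beta_1,\dots,\beta_q$ be real numbers with mean zero and mean square $v>0$, and let $\varepsilon>0$. For all large $d$ there is a symmetric $d\times d$ matrix $Y$ with zero diagonal and $|Y_{ij}|\le(1+\varepsilon)\sqrt{v/d}$, whose spectrum consists of $(1-o(1))d/q$ copies of the list $\beta_1,\dots,\beta_q$ together with zeros.

*Proof.* See Appendix B. ∎

## III. Necessary Number of Measurements

### A. Main Theoretical Results

#### 1) A finite-size lower bound

**Theorem 1.** Every matrix of sub-coherence at most $\nu$ and every detector satisfy
$$M^2\ge\frac{4k^2d}{\gamma^2\,(1+(d-1)\nu^2)}\left(P_d\ln\frac{R-k+1}{k}-\ln2\right).\tag{4}$$

*Proof.* See Appendix C. ∎

#### 2) The sharp threshold

The bound (4) ignores interference between occupied blocks. Accounting for it gives the exact constant. Put $L=\ln(R/k)$ and
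$$M_0=\frac{2k}{\gamma}\sqrt{\frac{dL}{J(d\nu^2,\gamma)}}.\tag{5}$$
Fix $\gamma>0$, and let $(k,R,d,\nu)$ vary so that
$$L\to\infty,\qquad \frac dL\to\infty,\qquad \frac d{M_0}\to0,\qquad \nu^2\max\{\sqrt d,L\}\to0.\tag{6}$$
Thus blocks are long compared with $L$, but one block is short compared with the number of measurements. The value $\nu=0$ is allowed.

**Theorem 2.** Assume (6).

(a) If $M\le M_0$, then $P^*(M,\nu)\le(M/M_0)^2+o(1)$.

(b) For every $\varepsilon>0$ there is $c>0$ such that, eventually, $P^*(M,\nu)\ge1-(k/R)^c$ for all $M\ge(1+\varepsilon)M_0$.

*Proof.* See Appendix C for (a) and Appendix D for (b). ∎

*Remark 1.* We have $1-P_d\le\mathrm P(\hat\Omega\ne\Omega)\le k(1-P_d)$. Hence $M_0$ is also the sharp threshold for exact support recovery when $\ln k=o(\ln R)$.

### B. The Cost of Block Orthogonality

Equation (3), Lemma 1(c) and the bounds $\kappa\le J\le\kappa+1$ give the following closed forms.

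**Corollary 1.** Under (6),
$$M_0\sim\begin{cases}
2(1+1/\gamma)\,k\sqrt{dL},& d\nu^2\to0,\ \gamma\le1,\\[2pt]
4k\sqrt{dL/\gamma},& d\nu^2\to0,\ \gamma\ge1,\\[2pt]
2k\sqrt L/(\gamma\nu),& d\nu^2\to\infty .
\end{cases}$$
For $\gamma\le0.839$, the whole transition is given by
$$M_0=\frac{2k}{\gamma}\sqrt{\frac{dL}{d\nu^2+(1+\gamma)^{-2}}}.$$

*Remark 2.* Relaxing a constraint cannot hurt, so the point is the size of the gain. Once $\nu\gg d^{-1/2}$, the threshold is inversely proportional to $\nu$ and no longer depends on $d$. For example, take $d=k$ and $R=k^2$, so that there are $k^2$ unknown coefficients. Block orthogonality requires order $k^{3/2}\sqrt{\ln k}$ measurements. The vanishing sub-coherence $\nu=d^{-1/3}$ requires only order $k^{4/3}\sqrt{\ln k}$.

The obvious way to obtain $\nu=0$ is to orthonormalize each block of a Gaussian matrix, which produces independent Haar blocks.

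**Corollary 2.** Assume (6) with $\nu=0$. For independent Haar blocks, the sharp threshold for $P_d\to1$ is $M_H=2(1+1/\gamma)k\sqrt{dL}$. This ensemble is therefore asymptotically optimal among block-orthogonal matrices exactly when $\gamma\le1$.

*Proof.* See Appendix D. ∎

## IV. Coherence-Controlled Sensing Schemes

### A. A Scheme Attaining the Threshold

All blocks receive the same Gram matrix $G$. Selected eigenspaces of $G$ are embedded at random in separate groups of rows. The remainder of every block is sent to common rows, which the detector ignores.

**Algorithm 1.**

*Input:* A positive semidefinite $d\times d$ matrix $G$ with unit diagonal. For $l=1,\dots,p$, where $p\le2$, a row count $M_l\ge r_l$ and a matrix $V_l\in\mathbb R^{d\times r_l}$ with $GV_l=\lambda_lV_l$ and $\lambda_l>0$. The columns of all the $V_l$ together are orthonormal.

1. Choose $C$ with $M-\sum_lM_l$ rows and $C^TC=G-\sum_l\lambda_lV_lV_l^T$. This is possible if at least $d$ rows remain, or if the right side is zero.
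2. Draw independent $M_l\times r_l$ Haar matrices $U_{il}$. Form $D[i]$ by stacking the matrices $\sqrt{\lambda_l}\,U_{il}V_l^T$ above $C$.
3. Set
$$\rho_l=\frac{r_l}d,\qquad\theta_l=\rho_l\lambda_l,\qquad\mu_l=\frac{M_l\theta_l}{k\theta_l+M_l\sigma^2},\qquad c_l=\frac{\mu_l}{r_l}.$$
4. Let $y_l$ be the part of $y$ in the $l$-th group of rows, and compute
$$T_i=\sum_lc_l\left(M_l\frac{\|U_{il}^Ty_l\|^2}{\|y_l\|^2}-r_l\right).$$

*Output:* The indices of the $k$ largest $T_i$.

Since $D[i]^TD[i]=G$, the sub-coherence is the largest off-diagonal magnitude of $G$. Detection costs $O(MRd)$ operations, as does one correlation step of BOMP. Appendix D specifies $G$.

*Remark 3.* The scheme explains (2). The eigenvalues of $G$ have mean one and variance at most $\kappa=d\nu^2$. A fraction $\rho$ of them carries a fraction $\theta$ of the energy and is spread over most of the rows. This uses variance $v(\rho,\theta)$ and creates interference $\gamma\theta$ relative to the noise. The remaining variance goes into a few large eigenvalues, whose total energy is too small to cause interference.

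### B. BOMP with Coherent Blocks

Starting from the residual $y$, BOMP selects the block maximizing $\|D[i]^T(\text{residual})\|$. The new residual is the projection of $y$ onto the orthogonal complement of all selected blocks.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Suppose $d\ge\lceil16\ln R\rceil$ and $M\ge C_0(1+1/\gamma)k\ln R$. Then there is a matrix with unit-norm columns on which BOMP selects exactly $\Omega$ in $k$ iterations with probability at least $1-C_0/R$.

*Proof.* See Appendix E. ∎

By Theorem 1, at fixed SNR and large $L$, any detector on any block-orthogonal matrix needs more measurements than this by a factor of order at least $\sqrt{dL}/\ln R$.

## V. Comparison of Theoretical Results

The table lists the thresholds divided by $k\sqrt{dL}$. The entries are evaluations of the asymptotic formulas, not simulations. The intervals come from the bounds following (2).

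| SNR $\gamma$ | Haar blocks | best with $\nu=0$ | $d\nu^2=1$ | $d\nu^2=10$ |
|---|---|---|---|---|
| 0.1 | 22 | 22 | 14.8 | 6.08 |
| 0.5 | 6 | 6 | 3.33 | 1.24 |
| 10 | 2.2 | 1.26 | 0.14–0.20 | 0.060–0.064 |

## VI. Conclusion

For long blocks, the number of measurements needed for sensing is given by (5), and it strictly decreases as more sub-coherence is allowed. This does not contradict the recovery conditions of [1], [2], because the schemes here use $M=o(kd)$ measurements and do not reconstruct $x$. The results assume Gaussian blocks of equal power and, as in [1], noise added after compression. The sharp constant outside (6), and for exact support recovery when $\ln k\asymp\ln R$, is not determined here.

## Appendix A: Proof of Lemma 1

(a) Put $w=z/(1+z)$ and $f=-g_a'=w(1-w)^2/\sqrt{a-w^2}$. The derivative of $\ln f$ in $w$ has the sign of $a(1-3w)+2w^3$. This function is convex on $[0,1]$, positive at $0$, negative at $1/2$ and nonpositive at $1$. So $f$ strictly increases up to some $z_0$ and strictly decreases afterwards.

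Let $s(z)=(g_a(0)-g_a(z))/z$. Then $(z^2s')'=zf'$, and $s$ is positive and tends to zero at infinity. Hence $s$ strictly increases up to some $z_a>z_0$, where $s(z_a)=f(z_a)$, and then strictly decreases. Define $\check g(z)=g_a(0)-s(z_a)z$ for $z\le z_a$, and $\check g(z)=g_a(z)$ for $z\ge z_a$. This function is convex, decreasing and at most $g_a$.

For $\theta>0$, the expression minimized in $h_a$ equals $g_a(0)-s(1/(\gamma\theta))/\gamma$. Its unique minimizer is therefore
$$\theta_a=\min\{1,1/(\gamma z_a)\},$$
and $h_a=\check g(1/\gamma)$. The tangent to $\check g$ at $1/\gamma$ proves (a).

(b) Now write $w=(1+\gamma\theta)^{-1}$ and $v=v(\rho,\theta)$. By the Cauchy–Schwarz inequality,
$$a(1+v)-\frac{\theta^2w^2}\rho=\frac{a(1-\theta)^2}{1-\rho}+\frac{(a-w^2)\theta^2}{\rho}\ge h_a^2.\tag{7}$$
For feasible pairs $(a-1)(\kappa-v)\ge0$, so $J\le a(1+\kappa)-h_a^2$.

Equality holds in (7) at $\theta_a$ and $\rho_a=\theta_a\sqrt{a-w_a^2}/h_a$, where $w_a=(1+\gamma\theta_a)^{-1}$. If $\theta_a=1$, read this as the limit $\rho=\theta\to1$, with $v=0$. In either case the corresponding value $v_a$ satisfies
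$$1+v_a=h_a\left(\frac{\theta_a}{\sqrt{a-w_a^2}}+\frac{1-\theta_a}{\sqrt a}\right).$$
As the unique minimizer of a jointly continuous function on $[0,1]$, $\theta_a$ is continuous in $a$. So is $v_a$, and $v_a\to0$ as $a\to\infty$.

Suppose $\kappa>0$. Take $a=1$ if $v_1\le\kappa$, and otherwise take $a$ with $v_a=\kappa$. The pair $(\rho_a,\theta_a)$ then has value $a(1+\kappa)-h_a^2$ in (2). For $\kappa=0$, equality in (7) gives
$$a-h_a^2\le\frac{\theta_a}{\rho_a}\,\theta_aw_a^2\le\sqrt{\frac a{a-1}}\,J(0,\gamma),$$
and we let $a\to\infty$. This proves the formula. It shows that $J$ is concave and upper semicontinuous in $\kappa$. Being also nondecreasing, $J$ is continuous.

(c) For $a=1$ and $u=\sqrt{1+2z}$,
$$s=\frac{2(u-1)}{(u+1)(u^2+1)},$$
which is maximal at $u=\tau$. Thus $z_1=(\tau^2-1)/2=1/(\tau-1)$. If $\gamma\le\tau-1$, then $\theta_1=1$ and $v_1=0$. Hence $J=1+\kappa-h_1^2=\kappa+(1+\gamma)^{-2}$. ∎

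## Appendix B: Proof of Lemma 3

Hadamard matrices are normalized here to be orthogonal. They exist in all orders $2^i12^j$, and the ratio of consecutive such orders tends to one. We also use Wilson's theorem [15]: for any graph with $e\ge1$ edges and all large $N\equiv1\pmod{2e}$, the edges of the complete graph $K_N$ can be partitioned into copies of that graph.

*Step 1: equalizing the nonzero entries.* By the Schur–Horn theorem, there is a symmetric $q\times q$ matrix $Q$ with zero diagonal and eigenvalues $\beta_j$. Let $t\to\infty$. For each pair $\{a,b\}$ choose a Hadamard order $m_{ab}\sim t/|Q_{ab}|$, or $m_{ab}=1$ if $Q_{ab}=0$. Then choose Hadamard orders $m_a$ such that
$$p_a:=m_a\prod_{b\ne a}m_{ab}\sim t^q.$$

Let $O_a$ be a Kronecker product with one factor for each subset $A\subseteq\{1,\dots,q\}$ of size one or two. The factor is a fixed Hadamard matrix of order $m_A$ if $a\in A$, and the identity of that order otherwise. For $a\ne b$, the nonzero entries of $O_a^TO_b$ have magnitude $m_{ab}/\sqrt{p_ap_b}$.

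The matrix $Q'$ with blocks $Q_{ab}O_a^TO_b$ is orthogonally similar to $Q\otimes I$. Its diagonal vanishes, and all its nonzero entries have magnitude $(1+o(1))t^{1-q}$. Let $m$ be its order, $\beta$ its largest entry in magnitude, and $\mathcal G$ the graph of its nonzero entries, with $e$ edges. Fix $t$ so large that
$$2e\beta^2\le(1+\varepsilon)\|Q'\|_F^2=(1+\varepsilon)mv.\tag{8}$$

*Step 2: a balanced decomposition.* Fix $N_0\ge m$ and a partition of $K_{N_0}$ into copies of $\mathcal G$. For large $N\equiv1\pmod{N_0(N_0-1)}$, partition $K_N$ into copies of $K_{N_0}$. On each of them place the fixed partition, with an independent uniform relabeling.

This partitions $K_N$ into $n_c=N(N-1)/(2e)$ copies of $\mathcal G$, given by injections $\phi_c:\{1,\dots,m\}\to\{1,\dots,N\}$. The number of copies through a vertex is a sum of $(N-1)/(N_0-1)$ independent bounded variables, with total mean $n_cm/N$. By Hoeffding's inequality and a union bound, some relabeling makes all these numbers $(1+o(1))n_cm/N$. Choose a Hadamard order $h\sim n_cm/N$ at least as large as all of them.

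*Step 3: spreading the entries.* At each vertex, assign distinct columns of a Hadamard matrix of order $h$ to the copies through it. Let $f_{c,u}\in\mathbb R^N\otimes\mathbb R^h$ be the coordinate vector of $\phi_c(u)$ tensored with the column assigned to $c$ there. These vectors are orthonormal. Hence
$$Y=\sum_c\sum_{u,u'}Q'_{uu'}f_{c,u}f_{c,u'}^T$$
has the spectrum of $n_c$ copies of $Q'$, together with zeros. Its diagonal $h\times h$ blocks vanish. Every other block receives exactly one nonzero term, so $|Y_{ij}|\le\beta/h$.

The order of $Y$ is $Nh\sim n_cm\sim N^2m/(2e)$. Given $d$, take the largest admissible $N$ with $Nh\le d$ and pad $Y$ with zeros. Then $n_cm\sim d$ and $d(\beta/h)^2\sim2e\beta^2/m$. Now (8) completes the proof. ∎

## Appendix C: Proofs of Theorem 1 and Theorem 2(a)

*Proof of Theorem 1.* Put $A_i=D[i]D[i]^T/d$ and $\Sigma_S=\sigma^2I+\sum_{j\in S}A_j$. Generate $\Omega=S\cup\{i\}$ from a uniform $(k-1)$-set $S$ and a uniform $i\notin S$.

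Compare the true law, under which $y$ has covariance $\Sigma_S+A_i$, with the law under which it has covariance $\Sigma_S$. The event $i\in\hat\Omega$ has probability $P_d$ under the first. Under the second it has probability at most $k/(R-k+1)$, because $y$ is independent of $i$ given $S$.

Given $(S,i)$, the relative entropy is $\frac12\sum_j(t_j-\ln(1+t_j))\le\frac14\sum_jt_j^2$, where the $t_j\ge0$ are the eigenvalues of $A_i^{1/2}\Sigma_S^{-1}A_i^{1/2}$. The data-processing inequality yields
$$P_d\ln\frac{R-k+1}k-\ln2\le\frac14\,\mathbb E\big\|A_i^{1/2}\Sigma_S^{-1}A_i^{1/2}\big\|_F^2.\tag{9}$$
The Frobenius norm is monotone on positive semidefinite matrices. Using $\Sigma_S\succeq\sigma^2I$, the bound $\operatorname{tr}A_i^2\le(1+(d-1)\nu^2)/d$, and (1), we obtain (4). ∎

*Proof of Theorem 2(a).* Passing to subsequences, assume $d\nu^2\to\kappa\in[0,\infty]$. If $\kappa=\infty$, then $J\sim d\nu^2$ and Theorem 1 suffices. Assume $\kappa<\infty$.

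*Step 1: truncation.* Write $A_i=d^{-1}\sum_{j=1}^d\lambda_{ij}u_{ij}u_{ij}^T$. Here the $\lambda_{ij}$ are the eigenvalues of $D[i]^TD[i]$, and the $u_{ij}$ are left singular vectors (arbitrary unit vectors when $\lambda_{ij}=0$). Let $K=(d/L)^{1/4}$, and define $A_i'$ by replacing $\lambda_{ij}$ with $\min\{\lambda_{ij},K\}$. Put
$$W=\sigma^2\Big(\sigma^2I+\sum_{j\in\Omega}A'_j\Big)^{-1}.$$
We have $A_i'\preceq\eta\sigma^2I$ with $\eta=K/(d\sigma^2)$. Since $M\le M_0$, $\eta=O(K\sqrt{L/d})\to0$. Consequently $\Sigma_S^{-1}\preceq(1+\eta)W/\sigma^2$. As $\operatorname{tr}(A_iWA_iW)\le\operatorname{tr}(A_i^2W^2)$, the right side of (9) is at most
$$\frac{(1+\eta)^2}{4\sigma^4}\,\mathbb E\operatorname{tr}(A_i^2W^2).\tag{10}$$

*Step 2: reduction to two scalars.* The matrix $W$ depends only on $\Omega$. Let $(w_l,e_l)$ be its orthonormal eigenpairs. Given $\Omega$, choose $i\in\Omega$ and $j\le d$ uniformly, and then choose $l$ with probability $\langle u_{ij},e_l\rangle^2$.

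Set $\lambda=\lambda_{ij}$ and $\lambda'=\min\{\lambda,K\}$. Set $w=w_l$ if $\lambda>0$, and $w=0$ otherwise. Then $w<1$ almost surely, so $z=w/(1-w)$ is finite. By construction,
$$\mathbb E\operatorname{tr}(A_i^2W^2)=\frac{\mathbb E[\lambda^2w^2]}d,\qquad\mathbb E\lambda=1,\qquad\mathbb E\lambda^2\le1+d\nu^2.$$
In particular $1\ge\mathbb E\lambda'\ge1-\mathbb E\lambda^2/K\to1$.

Interference enters through the identity $e_l^T\big(\sum_{i\in\Omega}A_i'\big)e_l=\sigma^2(1-w_l)/w_l$. It gives
$$\mathbb E[\lambda'z\mid\Omega]=\frac1k\sum_{l:\,w_l<1}\sigma^2\le\frac{M\sigma^2}k=\frac1\gamma.\tag{11}$$

*Step 3: optimization.* Fix $a\ge1$. By Lemma 1(a) and (11),
$$\mathbb E[\lambda'g_a(z)]\ge(h_a+b_a/\gamma)\,\mathbb E\lambda'-b_a/\gamma=h_a-o(1).$$
Therefore
$$\mathbb E[\lambda^2w^2]=a\,\mathbb E\lambda^2-\mathbb E[\lambda^2g_a(z)^2]\le a(1+\kappa)-h_a^2+o(1).$$
Lemma 1(b) now gives $\mathbb E[\lambda^2w^2]\le J(d\nu^2,\gamma)+o(1)$, uniformly in $D$. So (10) is at most $(1+o(1))L(M/M_0)^2$. Dividing (9) by $L$ finishes the proof. ∎

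## Appendix D: Lemma 4 and Proofs of Theorem 2(b) and Corollary 2

**Lemma 4.** In Algorithm 1, suppose that $L\to\infty$ and that, for each $l$,
$$r_l/L\to\infty,\qquad r_l/M_l\to0,\qquad\mu_l^2/r_l\asymp L.$$
Suppose also that $\Lambda:=\sum_l\mu_l^2/r_l\ge4(1+\varepsilon)L$ for a fixed $\varepsilon>0$. Then, averaged over the Haar matrices, $1-P_d\le e^{-cL}$ eventually, for some $c>0$.

*Proof.* The hypotheses give $c_l\to0$ and $\mu_l/L\to\infty$. Also $\sum_lc_l\mu_l=\sum_lc_l^2r_l=\Lambda$. Fix $\eta>0$ with $(1-4\eta)(1+\varepsilon)>1$.

*Vacant blocks.* If $i\notin\Omega$, the $U_{il}$ are independent of $y$. Lemma 2(a) gives $\mathbb Ee^{T_i/2}\le e^{(1+o(1))\Lambda/4}$, so
$$\mathrm P\big(T_i\ge(1-2\eta)\Lambda\big)\le e^{-(1-4\eta-o(1))\Lambda/4}.\tag{12}$$

*Occupied blocks.* Fix $i\in\Omega$ and $l$, and write $y_l=U\xi+b$ with $U=U_{il}$ and $\xi=\sqrt{\lambda_l}V_l^Tx[i]$. Then $U,\xi,b$ are independent, and $\xi$ has law $\mathcal N(0,\theta_lI/r_l)$. Put
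$$B_l=\frac{\|U^Tb\|^2}{\|b\|^2},\qquad\Delta=\|\xi\|^2+2\xi^TU^Tb,\qquad s=k\theta_l+M_l\sigma^2.$$
Since $\|y_l\|^2=\|b\|^2+\Delta$ and $\|U^Ty_l\|^2=B_l\|b\|^2+\Delta$,
$$M_l\frac{\|U^Ty_l\|^2}{\|y_l\|^2}=M_lB_l+(1-B_l)\frac{M_l\Delta}{\|y_l\|^2}.\tag{13}$$

Call a probability *negligible* if it is eventually below $e^{-AL}$ for every fixed $A$. Fix a small $\delta>0$. Given the Haar matrices, $y_l$ is Gaussian with covariance of trace $s$ and norm at most $k\theta_l/r_l+\sigma^2\le s/r_l$. The covariance of $b$ is smaller. By Lemma 2, the bounds
$$\|y_l\|^2\le(1+\delta)s,\quad\|b\|^2\le2s,\quad\|\xi\|^2\ge(1-\delta)\theta_l,\quad B_l\le2r_l/M_l$$
fail with negligible probability.

Given $U$ and $b$ satisfying the second and fourth bounds, $2\xi^TU^Tb$ is centered Gaussian with variance at most $16\theta_l^2/\mu_l$. It therefore exceeds $\delta\theta_l$ in magnitude with negligible probability. For small $\delta$, the last term of (13) is thus at least $(1-\eta)\mu_l$, except with negligible probability.

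The $B_l$ are independent. By Lemma 2(a), $\sum_lc_l(M_lB_l-r_l)<-\eta\Lambda$ has probability at most $e^{-\eta^2\Lambda/4}$. Hence, eventually,
$$\mathrm P\big(T_i<(1-2\eta)\Lambda\big)\le2e^{-\eta^2\Lambda/4}.\tag{14}$$

The top-$k$ rule misses no more occupied blocks than there are blocks on the wrong side of $(1-2\eta)\Lambda$. So $1-P_d$ is at most the bound in (14) plus $R/k=e^L$ times the bound in (12). The lemma follows. ∎

*Proof of Theorem 2(b).* By monotonicity, take $M=\lceil(1+\varepsilon)M_0\rceil$. The claim is that $\liminf L^{-1}\ln\frac1{1-P^*}>0$, so we may again assume $d\nu^2\to\kappa\in[0,\infty]$.

Take $M_l=\lfloor\alpha_lM\rfloor$ with fixed $\alpha_l>0$ and $\sum_l\alpha_l<1$. By (6), at least $d$ rows remain and $r_l/M_l\to0$. Substituting (1) and (5) gives
$$\Lambda=4L\Big(\frac M{M_0}\Big)^2\frac{\sum_l\rho_l\lambda_l^2w_l^2}{J(d\nu^2,\gamma)},\qquad w_l=\frac{M_l}{M_l+\gamma\theta_lM}.\tag{15}$$
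It suffices to make $\sum_l\rho_l\lambda_l^2w_l^2\ge J/(1+\varepsilon)$, with each summand of order $J$ and with $r_l/L\to\infty$. Lemma 4 then applies, and some realization of the matrix does at least as well as the average.

*Case $\kappa=0$.* Take $G=I$, $p=1$ and $r_1=\lfloor\theta d\rfloor$, where $\theta=\min\{1,1/\gamma\}$. The sum tends to $\theta\alpha_1^2/(\alpha_1+\gamma\theta)^2$, which approaches $J(0,\gamma)$ as $\alpha_1\to1$.

*Case $0<\kappa<\infty$.* Choose $(\rho,\theta)$ nearly optimal in (2), and let $v=v(\rho,\theta)$. For small $\delta>0$, let $X$ take the values
$$\frac\theta\rho-1,\qquad\sqrt{\frac{\kappa-v}\delta},\qquad\frac{1-\theta}{1-\rho}-1$$
with probabilities $(1-\delta)\rho$, $\delta$ and $(1-\delta)(1-\rho)$. Then $\mathbb EX=O(\sqrt\delta)$ and $\mathbb EX^2\le\kappa$. So
$$\lambda=1+(1-\delta^{1/4})(X-\mathbb EX)$$
is positive, has mean one, and has variance in $(0,\kappa)$.

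Use its first two values as $\lambda_1,\lambda_2$, and their probabilities as the target proportions $\rho_1,\rho_2$. Take $\alpha_1=1-2\delta^{1/4}$ and $\alpha_2=\delta^{1/4}$. The limiting weights are $w_l=\alpha_l/(\alpha_l+\gamma\theta_l)$. Since $\theta_2=O(\sqrt\delta)$, letting $\delta\to0$ gives
$$\rho_1\lambda_1^2w_1^2\to\frac{\theta^2}{\rho(1+\gamma\theta)^2},\qquad\rho_2\lambda_2^2w_2^2\to\kappa-v.$$

Fix a sufficiently small $\delta$. Perturb the probabilities to rational numbers and recenter $\lambda$, keeping it positive with variance below $\kappa$. Apply Lemma 3 to the values of $\lambda-1$, listed with the corresponding multiplicities, and put $G=I+Y$. This matrix is positive definite, has unit diagonal, and has the required limiting eigenvalue proportions. Because $\operatorname{Var}\lambda<\kappa=\lim d\nu^2$, its off-diagonal entries can be made at most $\nu$ in magnitude for large $d$.

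*Case $\kappa=\infty$.* By (6), there is a power of four $r$ with
$$\max\{\sqrt d,L\}\ll r\ll\min\{d,\nu^{-2}\}.$$
For such $r$, the space $\mathbb R^r$ contains $r/2+1$ orthonormal bases in which vectors from different bases have inner product $\pm r^{-1/2}$ [16]. Let the columns of $F\in\mathbb R^{r\times d'}$ consist of $\lfloor d/r\rfloor$ of these bases. With $t=\nu\sqrt r\to0$, put
$$G=\big((1-t)I_{d'}+tF^TF\big)\oplus I_{d-d'}.$$
Its off-diagonal entries have magnitude at most $\nu$. It has the eigenvalue $\lambda_1=1-t+td'/r\sim td/r$ with multiplicity $r$. Take $p=1$, $r_1=r$ and $\alpha_1=1/2$. Then $\theta_1\to0$, $w_1\to1$ and $\rho_1\lambda_1^2\sim d\nu^2\sim J$. ∎

*Proof of Corollary 2.* Algorithm 1 with $G=V_1=I$ and $M_1=M$ produces Haar blocks and has $\Lambda=4L(M/M_H)^2$. Lemma 4 gives sufficiency.

Conversely, let $M\sim tM_H$ with $0<t<1$. Write $D[j]=\Gamma_j(\Gamma_j^T\Gamma_j)^{-1/2}$ with $\Gamma_j$ standard Gaussian, so that $A_j\succeq\Gamma_j\Gamma_j^T/(d\|\Gamma_j\|^2)$. Condition (6) gives $k\to\infty$, $d+\ln k=o(M)$ and $M=o(kd)$. By Lemma 2(c), with probability tending to one,
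$$\max_{j\in S}\|\Gamma_j\|^2\le(1+o(1))M,\qquad\sum_{j\in S}\Gamma_j\Gamma_j^T\succeq(1-o(1))kd\,I.$$
On this event $\Sigma_S\succeq(1-o(1))(1+\gamma)\sigma^2I$, and always $\Sigma_S\succeq\sigma^2I$. Averaging (9) over $D$ gives $P_d\le t^2+o(1)$. ∎

## Appendix E: Proof of Theorem 3

Let $r=\lceil16\ln R\rceil$. By the Schur–Horn theorem, there is $F\in\mathbb R^{r\times d}$ with unit columns and $FF^T=(d/r)I$. Put $D[i]=U_iF$, with independent $M\times r$ Haar matrices $U_i$. BOMP makes the same selections on $D$ as on $[U_1,\dots,U_R]$, whose coefficient blocks $\xi_i=Fx[i]$ have law $\mathcal N(0,I/r)$ for $i\in\Omega$.

Following Tropp and Gilbert [12], first run BOMP with its choices restricted to $\Omega$. Its residuals $q^0,\dots,q^{k-1}$ are independent of the $U_j$ with $j\notin\Omega$.

For $S\subsetneq\Omega$, put $s=k-|S|$ and $u_S=P_S^\perp U_{\Omega\setminus S}\,\xi_{\Omega\setminus S}$, where $P_S^\perp$ projects onto the orthogonal complement of the blocks in $S$. For large $C_0$, the following all hold with probability $1-O(1/R)$.

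1. $\|\xi_i\|\ge1/2$ for all $i\in\Omega$, and $\|n\|\le2\sqrt{k/\gamma}$. These are chi-square tail bounds [13].
2. The least singular value of $U_\Omega$ is at least $1/2$. Indeed, writing $U_i=\Gamma_i(\Gamma_i^T\Gamma_i)^{-1/2}$, it is at least the ratio of the extreme singular values of $\Gamma_\Omega$, and Lemma 2(c) applies.
3. $|u_S^Tn|\le\sigma\|u_S\|\sqrt{6s\ln R}$ for all $S$. The failure probability is at most $\sum_{s\ge1}2k^sR^{-3s}$.
4. $\|U_j^Tq^t\|^2\le(3r/M)\|q^t\|^2$ for all $j\notin\Omega$ and $t<k$. By Lemma 2(a), each inequality fails with probability at most $e^{-3r/8}\le R^{-6}$.

Consider a step with selected set $S$ and residual $q=u_S+P_S^\perp n$. Let $a=\|u_S\|$. By items 1 and 2,
$$a\ge\tfrac12\|\xi_{\Omega\setminus S}\|\ge\tfrac14\sqrt s.$$
Since $\sigma^2\le1/(C_0\ln R)$, item 3 gives
$$\sum_{i\in\Omega\setminus S}\xi_i^TU_i^Tq=a^2+u_S^Tn\ge a^2/2.$$
By the Cauchy–Schwarz inequality, some $i\in\Omega\setminus S$ has $\|U_i^Tq\|\ge a/(4\sqrt s)$. For $j\notin\Omega$, items 1 and 4 give
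$$\|U_j^Tq\|\le\sqrt{\frac{3r}M}\Big(a+2\sqrt{k/\gamma}\Big)\le\sqrt{\frac{3rk}M}\Big(1+\frac8{\sqrt\gamma}\Big)\frac a{\sqrt s}<\frac a{4\sqrt s}$$
when $C_0$ is large. The unrestricted run therefore coincides with the restricted one and returns $\Omega$. Averaging over the $U_i$ yields a fixed matrix with the stated success probability. ∎
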